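\documentclass[twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\xhdr}[1]{\smallskip\noindent\textbf{#1.}\hspace{0.5mm}}

\title{\bf A Simple Proof of the 2-Approximation for\\ Diversity-Regularized Hypergraph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups that combine expertise with varied backgrounds can be found by clustering a hypergraph whose edges are colored by type of activity. The main theorem of Amburg, Veldt, and Benson for this task says that solving a linear program and giving each node its heaviest color is a 2-approximation, for every value of the diversity parameter. Here, we prove this theorem with a single comparison: remove a little weight twice from each node, rescale, and note that the result cannot beat the fractional optimum. The proof uses no rounding threshold, duality, randomization, or auxiliary lemma, and it shows that \emph{any} color of positive weight can replace the heaviest one. It also closes a gap in the original argument, whose bound on the regularization term can fail even when the linear program has a unique optimum.
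\end{abstract}

\section{Introduction}
A good team needs members who have done similar work together, and it benefits from members who have done something else. Amburg, Veldt, and Benson~\cite{avb} model this tension with a hypergraph in which nodes are people, hyperedges are past collaborations, and colors are types of task. Each node must be assigned a color. One pays for every hyperedge that is not kept together under its own color, and pays a further $\beta$ for each unit of experience that a node already has in its assigned color. The problem is called \emph{diversity-regularized categorical edge clustering} (DRCEC).

Their algorithm solves a linear programming (LP) relaxation, which spreads one unit of weight over the colors at each node, and then picks a heaviest color for each node. Their main theorem~\cite[Theorem~3]{avb} states that this is a 2-approximation for all $\beta\ge0$. The accompanying argument compares rounded and fractional variables one at a time, using the threshold $1/2$. It is short, but it does not cover nodes at which every color has weight below $1/2$. We know of no other proof for this algorithm.

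Here, we prove the theorem in full: for the same algorithm, every $\beta\ge0$, every optimal LP solution, and every way of breaking ties. We remove weight $2\varepsilon$ from each node. By optimality, this saves at most $2\varepsilon$ times the LP value. If we remove the weight from the right colors, it saves at least $\varepsilon$ times the cost of the rounded clustering. Dividing by $\varepsilon$ finishes the proof. Only the positivity of the chosen weights matters, so nodes with small weights need no separate treatment.

\subsection{Related work}
The objective, the algorithm, and the statement of the guarantee are due to Amburg et al.~\cite{avb}. Our comments concern the arXiv text of that paper; we have not examined the later proceedings version~\cite{sdm}. For $\beta=0$, the same authors had already proved NP-hardness and a 2-approximation by threshold rounding~\cite{cec}. Veldt~\cite{veldt} later gave randomized roundings that match the integrality gap in that case, as well as a linear-time 2-approximation. Randomized rounding also gives a factor of two for related objectives with node costs, including uniform metric labeling~\cite{kt} and edge-colored clustering with penalized node deletions~\cite{syv}. These results do not bound the cost of heaviest-color rounding when $\beta>0$.

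The closest precedent for rounding anywhere in the support of an LP optimum is Hochbaum's work on set cover and vertex cover~\cite{hochbaum}, where such a guarantee follows from complementary slackness. Perturbing a fractional solution by $\varepsilon$ is also a standard device. It is the usual way to prove half-integrality for vertex cover~\cite{vazirani}, and Amburg et al.\ shift weight at a single node to study large $\beta$~\cite[Theorem~5]{avb}. Discarding two different colors together recalls the Boyer--Moore majority algorithm~\cite{bm}. Our contribution is the particular perturbation below, which accounts for both terms of the DRCEC objective at once.

\section{Rounding Clusters Based on an Optimal LP Solution}
We begin with the problem and the algorithm. A two-node example then shows that any proof has to use optimality of the LP solution, and after that we give the proof.

\xhdr{Notation}
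The input is a hypergraph with nodes $V$, nonempty edges $E$, colors $L=\{1,\dots,k\}$, and edge coloring $\ell\colon E\to L$. We write $d_v^c$ for the number of edges of color $c$ that contain $v$. A clustering is a map $f\colon V\to L$, and it makes a \emph{mistake} at $e$ if $f(v)\ne\ell(e)$ for some $v\in e$. Given $\beta\ge0$, DRCEC asks to minimize
\[
\cost(f)=\#\{\text{mistakes of }f\}+\beta\sum_{v\in V}d_v^{f(v)}.
\]

\xhdr{The LP relaxation and the algorithm}
The relaxation in~\cite{avb} is
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\min & \sum_{e}x_e+\beta\sum_{v,c}d_v^c(1-x_v^c)\\[1mm]
\text{s.t.} & \sum_c x_v^c=k-1\quad(v\in V),\\[0.5mm]
& x_v^{\ell(e)}\le x_e\quad(e\in E,\ v\in e),\\[0.5mm]
& x_v^c,\,x_e\in[0,1].
\end{array}
\end{equation}
Call $y_v^c=1-x_v^c$ the \emph{weight} of color $c$ at node $v$. The constraints on the node variables say that the weights at each node are nonnegative and sum to one; we call such a $y$ \emph{feasible}. In particular $x_v^{\ell(e)}=\sum_{c\ne\ell(e)}y_v^c$, and the best value of $x_e$ is the largest of these sums over $v\in e$. Solving~\eqref{eq:lp} therefore means minimizing
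\begin{equation}\label{eq:F}
F(y)=\sum_{e\in E}\max_{v\in e}\sum_{c\ne\ell(e)}y_v^c+\beta\sum_{v,c}d_v^c\,y_v^c
\end{equation}
over feasible $y$. Formula~\eqref{eq:F} makes sense for all nonnegative weights, and $F(ty)=tF(y)$ for $t\ge0$. On the $0/1$ weights that encode a clustering $f$, it equals $\cost(f)$, so the LP value is a lower bound on the optimal cost.

\medskip
\noindent\underline{\textbf{Algorithm 1}} (Amburg et al.~\cite{avb})
\begin{enumerate}
\item Compute an optimal solution of~\eqref{eq:lp}.
\item Give each node $v$ a color $f(v)\in\argmin_c x_v^c$, that is, a color of largest weight.
\end{enumerate}

\subsection{Why feasibility is not enough}
The argument in~\cite{avb} bounds the regularization term through the inequality $1\le 2y_v^{f(v)}$. With three or more colors, the largest weight can be below $1/2$. That argument also uses only the feasibility of $y$ to conclude $\cost(f)\le2F(y)$, and no such argument can succeed.

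\begin{observation}\label{obs:feasible}
Rounding a feasible $y$ to its heaviest colors can cost more than $2F(y)$.
\end{observation}
\begin{proof}
Take $k=3$, $\beta=4$, and two nodes joined by one edge of color~1. Give both nodes the weights $(0.4,0.3,0.3)$. Then $F(y)=0.6+4(0.8)=3.8$, while assigning color~1 to both nodes costs $8$.
\end{proof}

\subsection{A 2-approximation by removing weight}
The following theorem uses optimality exactly once.

\begin{theorem}\label{thm:main}
Let $\beta\ge0$, let $y$ minimize $F$ over feasible weights, and let $f$ be any clustering with $y_v^{f(v)}>0$ for all $v\in V$. Then $\cost(f)\le2F(y)$. In particular, Algorithm~1 is a 2-approximation for DRCEC.
\end{theorem}
\begin{proof}
Let $\varepsilon$ be one third of the smallest positive weight. At each node $v$, remove weight $\varepsilon$ twice: first from $f(v)$, and then from another color of positive weight, or from $f(v)$ again if there is no other. Call the remaining weights $z$. We claim that
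\begin{equation}\label{eq:key}
(1-2\varepsilon)F(y)\;\le\;F(z)\;\le\;F(y)-\varepsilon\cost(f),
\end{equation}
which rearranges to $\cost(f)\le2F(y)$.

The left inequality holds because $z/(1-2\varepsilon)$ is feasible and $y$ is optimal.

For the right inequality, no term of~\eqref{eq:F} increases, and the first removals lower the regularization term by $\varepsilon\beta\sum_v d_v^{f(v)}$. Now let $e$ be a mistake of $f$, and let $M$ be its term in $F(y)$. Some $v\in e$ has $f(v)\ne\ell(e)$, so $M\ge y_v^{f(v)}\ge\varepsilon$. Each node of $e$ either lost $\varepsilon$ from a color other than $\ell(e)$, or lost both portions from $\ell(e)$ and so has no weight on other colors. Either way, its remaining weight outside $\ell(e)$ is at most $M-\varepsilon$. Thus the term of every mistake drops by at least $\varepsilon$.
\end{proof}

\section{Limits of Term-by-Term Bounds}
The proof is complete, and nothing in this section is needed for it. One might hope that the original argument is still valid for the basic optimal solutions that a solver returns, at least after summing over nodes. We show that it is not.

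\begin{observation}\label{obs:unique}
There are a hypergraph and a $\beta>0$ for which~\eqref{eq:lp} has a unique optimum, and every output of Algorithm~1 has a regularization term more than twice that of this optimum.
\end{observation}
\begin{proof}
A \emph{$q$-block} has $q+1$ nodes, and its edges are the $q+1$ subsets of size $q$, all colored differently. Take ten 3-blocks, each with colors $1,\dots,4$, and one 6-block with colors $5,\dots,11$, all disjoint. This gives $47$ block nodes. Create $30$ extra nodes, and insert each of them into all ten edges of color~1 and into the four edges of colors $5,\dots,8$.

First let $\beta=0$, so that the LP maximizes the sum of the values $p_e=1-x_e$ subject to $p_e\le y_v^{\ell(e)}$ for $v\in e$. The edges at a block node $v$ have distinct colors, so $\sum_{e\ni v}p_e\le1$. Adding these inequalities shows that the values $p_e$ in a $q$-block sum to at most $(q+1)/q$. Each inequality omits a different edge, so equality holds exactly when $p_e=1/q$ throughout the block. Exactly one feasible $y$ is compatible with these values. It puts weight $1/q$ on each incident color at a node of a $q$-block. At an extra node, it puts $1/3$ on color~1 and $1/6$ on each of the colors $5,\dots,8$.

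The optimum at $\beta=0$ is therefore unique. The feasible polytope has finitely many vertices and does not depend on $\beta$, so the same point is the unique optimum for all sufficiently small $\beta>0$. Its regularization term is
\[
\beta\left(47+30\left(\tfrac{10}{3}+\tfrac46\right)\right)=167\beta.
\]
Algorithm~1 assigns every block node an incident color and every extra node color~1. Its regularization term is $\beta(47+30\cdot10)=347\beta>2\cdot167\beta$.
\end{proof}

\section{Discussion}
The guarantee stated by Amburg et al.\ is correct, and it follows from the single comparison~\eqref{eq:key}. Observation~\ref{obs:unique} explains why it helps to treat the objective as a whole: the edge term of the LP sometimes has to pay for part of the rounded regularization term. The proof uses nothing about the coefficients except their sign, so it applies unchanged with nonnegative edge weights and with arbitrary nonnegative node--color costs in place of $\beta d_v^c$.

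The factor of two is tight for Algorithm~1 as stated. Take $\beta=0$, $k=2$, an edge $\{u,v\}$ of color~1, and an edge $\{v,w\}$ of color~2. The LP value and the optimal cost are both $1$, and setting every weight to $1/2$ is optimal. The algorithm may then choose $f(u)=2$ and $f(w)=1$, which makes two mistakes. Our argument does not settle whether better guarantees hold for particular positive values of $\beta$, a question raised in~\cite{avb}.

\end{document}
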